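\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\WW}{\mathbf W}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\FF}{\mathcal F}
\newcommand{\GG}{\mathcal G}

\title{Brownian Motion is the Least Favourable Noise for Estimating\\ Mean Reversion in Gaussian Vasicek Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a Vasicek process with known level and unknown speed of mean reversion $\beta\in\mathbb R$. The noise is any continuous Gaussian process with stationary increments that is not determined by a finite piece of its path. We construct a causal randomized transformation, not depending on $\beta$, that turns the observed path into a classical Ornstein--Uhlenbeck path with the same $\beta$ on the same time interval. Hence Brownian motion is the least informative noise in Blackwell's order, for every horizon, and it is the only least informative one. Moreover, the likelihood function at time $T$ is exactly the classical likelihood function at a random time $\theta_T\ge T$. This gives strong consistency of the maximum likelihood estimator for all real $\beta$, with a finite-sample bound that does not involve the noise. In the ergodic case, under Krein's condition, $\theta_T-T=O_{\PP}(\log T)$. The results cover fractional and mixed fractional Brownian motion for all $H\in(0,1)$.
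\end{abstract}

\section{Introduction}

The Vasicek model describes a quantity, such as an interest rate or a volatility, that is pulled towards a level $m$ at a speed $\beta$:
\begin{equation}\label{vasicek}
dX_t=\beta(m-X_t)\,dt+d\xi_t .
\end{equation}
In its classical form $\xi$ is a Brownian motion $W$. To account for long memory or roughness in the data, $W$ is often replaced by a fractional Brownian motion (fBm) $B^H$, the centered Gaussian process with stationary increments and variance $t^{2H}$, or by a mixed fractional Brownian motion (mfBm) $W+B^H$. One would like to know what this change of noise does to inference on $\beta$.

The existing answers are asymptotic. For fBm, the maximum likelihood estimator (MLE) was constructed in \cite{KL}. When $\beta>0$ it is asymptotically normal with variance $2\beta$, whatever the value of $H$ \cite{BK,BCS}. The same limit was obtained for mfBm in \cite{CK}, using the canonical representation of \cite{CCK}; that paper also gives general sufficient conditions on the bracket of the fundamental martingale. Cai, Huang and Xiao \cite{CHX}, whose work is our starting point, again find the variance $2\beta$ in the mixed fractional Vasicek model with both drift parameters unknown. A discrete-time counterpart is in \cite{BCK}, and moment estimators for general stationary-increment noise are studied in \cite{SV}. When $\beta<0$ the Hurst index does matter: for fBm the Cauchy limit of the MLE is multiplied by $\sqrt{\sin\pi H}$ \cite{Ta,LR}. This factor never exceeds one. So in none of these limit theorems does memory make the MLE of $\beta$ worse than in the Brownian model.

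We show that there is an exact principle behind this. For every noise in the class described in the abstract, and every $T$, a statistician who observes \eqref{vasicek} on $[0,T]$ and does not know $\beta$ can produce a classical Ornstein--Uhlenbeck path on $[0,T]$ with parameter $\beta$. In the language of Blackwell \cite{Bl}, the Brownian experiment is a garbling of all the others. To our knowledge this is new even for fBm. A reduction of fractional observations to Brownian ones was recently given in \cite{Kn} for an unknown initial state, where a linear sufficient statistic is available. Here the parameter enters the covariance, and our transformation is nonlinear.

The proof has two parts. Write the log-likelihood as $-\beta A_t-\beta^2S_t/2$. Stationarity of the increments forces $2A_t+t$ to be the product of two martingales whose covariation is $t$. This gives
\[
dS_t\ \ge\ (2A_t+t)\,dt ,
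\]
where the excess is the quadratic variation of the L\'evy area of the two martingales. In the classical model equality holds. We then run both models on the scale of observed information, driven by the same Brownian motion, and deduce that real time passes more slowly in \eqref{vasicek} than in the classical model.

Several ingredients come from earlier work. The two martingales appear for fBm in \cite{KL} and for mfBm in \cite{CK}. Measuring time by observed information is standard in sequential estimation \cite[Ch.~17]{LS}. The resulting equation for the classical process, that of a Bessel process of dimension $3/2$ with drift, is used in \cite{NNH}. The operator-theoretic tools are credited in the Appendix.

Section \ref{prelim} describes the noise and the likelihood. Section \ref{results} states the results and Section \ref{proofs} proves them. The auxiliary lemmas are proved in the Appendix. We write $\xrightarrow{d}$ for convergence in distribution and $O_{\PP}$ for boundedness in probability as $T\to\infty$. Angle brackets denote quadratic covariation, and $(\cdot,\cdot)$ and $\|\cdot\|$ denote the inner product and norm of $L^2$.

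\section{Preliminaries}\label{prelim}

Let $\xi$ be a continuous centered Gaussian process with stationary increments and $\xi_0=0$. Put $v(t)=\EE\xi_{|t|}^2$. There is a symmetric measure $\mu$ on $\mathbb R$ with $\int(1+\lambda^2)^{-1}d\mu<\infty$ such that
\begin{equation}\label{cov}
\EE\xi_s\xi_t=\tfrac12\big(v(s)+v(t)-v(t-s)\big)=\int e_s\overline{e_t}\,d\mu,\qquad e_t(z)=\int_0^te^{izu}du .
\end{equation}
For $0\le T\le\infty$, let $\HH_T$ be the closed linear span of the variables $\xi_s$ with $s\le T$.

\begin{defn}
The noise $\xi$ is admissible if $\HH_T\ne\HH_\infty$ for all $T<\infty$.
\end{defn}

This excludes only noises whose entire future can be computed from a finite record. A sufficient condition is Krein's condition on the density $f$ of the absolutely continuous part of $\mu$ (see Lemma \ref{krein}):
\begin{equation}\label{K}
\int_{\mathbb R}\frac{\log f(\lambda)}{1+\lambda^2}\,d\lambda>-\infty .
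\end{equation}
It holds for fBm, where $f=c_H|\lambda|^{1-2H}$, and for mfBm, where $f=(2\pi)^{-1}+c_H|\lambda|^{1-2H}$.

From now on $\xi$ is admissible, and its law, the level $m$ and the initial value are known. Subtracting $m$, we write the model as
\begin{equation}\label{model}
dX_t=-\beta X_t\,dt+d\xi_t,\qquad X_0=x\in\mathbb R,\qquad\beta\in\mathbb R .
\end{equation}
Let $\PP_\beta$ be the law of $X$, let $X^T=(X_t)_{t\le T}$, and let $\FF_T=\sigma(X^T)$. Under $\PP_0$ we have $\xi=X-x$, and in this way we regard $\HH_T$ as a subspace of $L^2(\PP_0)$. The next two lemmas are proved in the Appendix.

\begin{lem}\label{two}
For each $T>0$ there are unique $M_T,N_T\in\HH_T$ with
\[
(M_T,\xi_s)=s,\qquad (N_T,\xi_s)=v(s),\qquad 0\le s\le T .
\]
They satisfy $(M_T,N_T)=T$.
\end{lem}

Both $M$ and $N$ are $\PP_0$-martingales, and $M$ is the usual fundamental martingale. For a general noise they may jump. We therefore refine the time scale, using auxiliary randomness that carries no information about $\beta$. Let $b=(b_j)$ be a sequence of independent Brownian bridges, independent of $X$ under every $\PP_\beta$.

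\begin{lem}\label{refine}
There exist a filtration $(\GG_r)_{0\le r<1}$, a deterministic nondecreasing left-continuous map $T\mapsto r_T\in[0,1)$ with $r_0=0$ and $r_T\to1$, and continuous $\PP_0$-martingales $\bar M,\bar N$, starting from $0$ and having deterministic brackets, with the following properties.
\begin{enumerate}
\item[(a)] Up to null sets, $\FF_T\subset\GG_{r_T}\subset\FF_T\vee\sigma(b)$. Also $\bar M_{r_T}=M_T$ and $\bar N_{r_T}=N_T$. In particular $c=\langle\bar M,\bar N\rangle$ satisfies $c_{r_T}=T$.
\item[(b)] Put $\bar A=\frac12\big(\bar M(\bar N+2x)-c\big)$ and $\bar S=\langle\bar A\rangle$. On $\GG_{r_T}$, the measure $\PP_\beta$ has density $\exp(-\beta\bar A_{r_T}-\beta^2\bar S_{r_T}/2)$ with respect to $\PP_0$, and this density is a function of $X^T$.
\end{enumerate}
\end{lem}

\begin{corollary}\label{lik}
The laws of $X^T$ are mutually equivalent, and the likelihood function is
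\[
\mathcal L_T(\beta)=\exp\Big(-\beta A_T-\frac{\beta^2}2S_T\Big),\qquad A_T=\frac{M_T(N_T+2x)-T}2,\qquad S_T=\bar S_{r_T}.
\]
\end{corollary}

On $[0,r_T]$ we always use versions of the processes above that are functions of $(X^T,b)$. By Corollary \ref{lik} they are defined, consistently in $T$, almost surely under every $\PP_\beta$. For mfBm and $x=0$, in the notation of \cite{CK,CHX}, we have $A_T=\int_0^TQ_t\,dZ_t$ and $S_T=\int_0^TQ_t^2\,d\langle M\rangle_t$.

\section{Estimators and comparison with the Brownian model}\label{results}

The classical model is
\[
dY_t=-\beta Y_t\,dt+dW_t,\qquad Y_0=0 .
\]
We denote its law by $\WW_\beta$. Its likelihood is $\mathcal L^\circ_t(\beta)=\exp(-\beta A^\circ_t-\beta^2S^\circ_t/2)$, where
\[
A^\circ_t=\int_0^tY_u\,dY_u=\frac{Y_t^2-t}2,\qquad S^\circ_t=\int_0^tY_u^2\,du .
\]
The MLEs in the two models are $\hat\beta_T=-A_T/S_T$ and $\hat\beta^\circ_t=-A^\circ_t/S^\circ_t$.

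\subsection{Reduction to the classical model}

\begin{thm}\label{main}
Let $\xi$ be admissible and let $x\in\mathbb R$. From $X$ and independent auxiliary randomness one can construct, by a rule that does not depend on $\beta$, a continuous process $Y$ and a nondecreasing process $\theta$ such that the following hold under $\PP_\beta$, for every $\beta\in\mathbb R$.
\begin{enumerate}
\item[(i)] The process $Y$ has law $\WW_\beta$.
\item[(ii)] For every $T$, the conditional law of $Y^T$ given $X$ is $K_T(X^T,\cdot)$, for a Markov kernel $K_T$ that does not depend on $\beta$.
\item[(iii)] Almost surely, for all $T>0$,
\[
\theta_T\ge T,\qquad A_T=A^\circ_{\theta_T},\qquad S_T=S^\circ_{\theta_T}.
\]
In particular $\mathcal L_T(\cdot)=\mathcal L^\circ_{\theta_T}(\cdot)$, $\ \hat\beta_T=\hat\beta^\circ_{\theta_T}$ and $S_T\ge S^\circ_T>0$.
\end{enumerate}
\end{thm}

Applying a classical procedure to $Y^T$ gives the following.

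\begin{corollary}
Every estimator, test or confidence set for the classical model on $[0,T]$ has a randomized counterpart based on $X^T$ with exactly the same distribution for every $\beta$. Hence, for every loss function, parameter set and prior, the minimax risk and the Bayes risk in \eqref{model} are at most those of the classical model.
\end{corollary}

For example, the Dickey--Fuller test applied to $Y^T$ has exactly its Brownian size and power function, for every noise and every $T$. The comparison is strict except in the trivial case.

\begin{thm}\label{strict}
Fix $T>0$. Unless $x=0$ and $\xi$ is a multiple of a Brownian motion on $[0,T]$, the Fisher information satisfies
\[
\EE_\beta S_T>\frac{2\beta T-1+e^{-2\beta T}}{4\beta^2}\qquad\text{for all }\beta\in\mathbb R,
\]
and no Markov kernel maps the law of $Y^T$ to the law of $X^T$ for all $\beta$. The right-hand side is the classical Fisher information, read as $T^2/2$ at $\beta=0$.
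\end{thm}

\begin{rem}
Stationarity of the increments cannot be dropped. For $\xi_t=\int_0^te^{\kappa s}dW_s$ with $\kappa>0$, and $x=0$, the Fisher information at $\beta=0$ is at most $T/(2\kappa)$, which is less than $T^2/2$ for large $\kappa$.
\end{rem}

\begin{rem}
Theorem \ref{main} covers the drift $\alpha-\beta X_t$ when $\alpha$ is an unobserved centered Gaussian variable independent of $\xi$, because $\xi_t+\alpha t$ is again admissible. It has no analogue for the pair $(\alpha,\beta)$ of \cite{CHX} with $\alpha$ fixed and unknown. Indeed, the information about $\alpha$ is $\|M_T\|^2$, which becomes arbitrarily small when the noise is multiplied by a large constant.
\end{rem}

\subsection{The maximum likelihood estimator}

\begin{thm}\label{tail}
For every admissible noise, all $x,\beta\in\mathbb R$ and all $T,\varepsilon>0$,
\[
\PP_\beta\Big(\sup_{t\ge T}|\hat\beta_t-\beta|>\varepsilon\Big)\le\WW_\beta\Big(\sup_{t\ge T}|\hat\beta^\circ_t-\beta|>\varepsilon\Big)\le 2e^{\beta T/4}\Big(\cosh\gamma T+\frac\beta\gamma\sinh\gamma T\Big)^{-1/4},
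\]
where $\gamma=\sqrt{\beta^2+\varepsilon^2}$. In particular $\hat\beta_T\to\beta$ almost surely.
\end{thm}

In the ergodic case the advantage over the classical model is small.

\begin{thm}\label{advance}
If \eqref{K} holds and $\beta>0$, then under $\PP_\beta$
\[
0\le\theta_T-T=O_{\PP}(\log T).
\]
\end{thm}

\begin{rem}
This explains why $H$ is absent from the ergodic limit theorems of \cite{BK,BCS,CK}: the estimator is the classical one, computed at time $T+O_{\PP}(\log T)$. Indeed, $S_T/T=S^\circ_{\theta_T}/T\to1/(2\beta)$ in probability. By Step 2 below, $A_T+\beta S_T$ is a Brownian motion evaluated at $S_T$. Anscombe's theorem then gives $\sqrt T(\hat\beta_T-\beta)\xrightarrow{d}\mathcal N(0,2\beta)$.
\end{rem}

\section{Proofs of the main results}\label{proofs}

\subsection{Proof of Theorem \ref{main}}

We begin with a deterministic comparison. Let $B$ be a continuous function on $[0,\infty)$ with $B(0)=0$. Call a continuous function $\tau:[0,\infty)\to[0,\infty)$ a \emph{clock for $B$} if
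\[
\rho:=2B+\tau\ge0\qquad\text{and}\qquad\tau(\sigma)=\int_0^\sigma\frac{du}{\rho(u)}\quad\text{for all }\sigma\ge0,
\]
where $1/0=\infty$.

\begin{lem}\label{clock}
Let $\tau$ be a clock for $B$.
\begin{enumerate}
\item[(a)] Let $s$ and $c$ be continuous functions with $s_0=c_0=0$, where $s$ is nondecreasing and $c$ has locally bounded variation. If $ds\ge(2B(s)+c)\,dc$ as measures, then $c\le\tau(s)$.
\item[(b)] We have $\tau=\lim_{\varepsilon\downarrow0}\tau_\varepsilon$, where $\tau_\varepsilon$ solves the Lipschitz equation
\[
\tau_\varepsilon'=\big(\varepsilon+(2B+\tau_\varepsilon)^+\big)^{-1},\qquad\tau_\varepsilon(0)=0 .
\]
Thus the clock is unique, and $\tau(\sigma)$ is a Borel function of $B|_{[0,\sigma]}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Otherwise there are $u_0<u_1$ such that $c=\tau(s)$ at $u_0$ and $c>\tau(s)$ on $(u_0,u_1]$. On this interval $2B(s)+c>\rho(s)\ge0$. So for $u_0<u<u_1$,
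\[
c_{u_1}-c_u\le\int_u^{u_1}\frac{ds_r}{2B(s_r)+c_r}\le\int_u^{u_1}\frac{ds_r}{\rho(s_r)}=\tau(s_{u_1})-\tau(s_u).
\]
Letting $u\downarrow u_0$ gives $c_{u_1}\le\tau(s_{u_1})$, a contradiction.

(b) Since $(2B+\tau_\varepsilon)\tau_\varepsilon'\le1$, part (a) with $s_r=r$ gives $\tau_\varepsilon\le\tau$. Hence $\tau_\varepsilon(\sigma)\ge\int_0^\sigma(\varepsilon+\rho)^{-1}du$, and this integral increases to $\tau(\sigma)$ as $\varepsilon\downarrow0$.
\end{proof}

\medskip\noindent\textbf{Step 1: the information inequality.}
Work first under $\PP_0$. The product rule gives the first formula below, and the second defines the L\'evy area $\Lambda$:
\begin{equation}\label{dA}
d\bar A=\tfrac12\big((\bar N+2x)\,d\bar M+\bar M\,d\bar N\big),\qquad d\Lambda=\tfrac12\big((\bar N+2x)\,d\bar M-\bar M\,d\bar N\big).
\end{equation}
Therefore $d\bar S-d\langle\Lambda\rangle=\bar M(\bar N+2x)\,dc=(2\bar A+c)\,dc$, and
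\begin{equation}\label{key}
d\bar S\ge(2\bar A+c)\,dc .
\end{equation}
By Lemma \ref{refine}(b), this holds on $[0,1)$ almost surely under every $\PP_\beta$.

\medskip\noindent\textbf{Step 2: the time change.}
By Lemma \ref{refine}(b) and Girsanov's theorem, $\bar A+\beta\bar S$ is a continuous $\PP_\beta$-local martingale on $[0,1)$ with bracket $\bar S$.

We claim that $\bar S_{1-}=\infty$ almost surely. On the event $\{\bar S_{1-}<\infty\}$ the local martingale converges, so $a=\sup_r|\bar A_r|$ is finite. On the open set where $c>2a+1$ we have $2\bar A+c\ge1$, so \eqref{key} gives $dc\le d\bar S$ there. Thus $c\le2a+1+\bar S_{1-}$ on $[0,1)$. This is impossible, since $c_{r_T}=T$.

Define $B(\sigma)=\bar A_{\inf\{r:\bar S_r>\sigma\}}$. This definition does not involve $\beta$. By the Dambis--Dubins--Schwarz theorem \cite[Ch.~V]{RY}, we have $\bar A=B(\bar S)$, and under $\PP_\beta$ the process $B$ is a Brownian motion with drift $-\beta$.

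\medskip\noindent\textbf{Step 3: the clock of the classical model.}
Let $Y$ have law $\WW_\beta$. Then $dS^\circ_t=(2A^\circ_t+t)\,dt$, so Step 2 applies with $c_t=t$. It gives $S^\circ_\infty=\infty$ and $A^\circ=B^\circ(S^\circ)$, where $B^\circ$ is a Brownian motion with drift $-\beta$.

The zero set of $Y$ has Lebesgue measure zero, so $S^\circ$ is a homeomorphism of $[0,\infty)$. Its inverse $\tau^\circ$ satisfies
\[
2B^\circ(\sigma)+\tau^\circ(\sigma)=Y^2_{\tau^\circ(\sigma)},\qquad\int_0^{S^\circ_t}\frac{d\sigma}{Y^2_{\tau^\circ(\sigma)}}=\int_0^t1_{\{Y_u\ne0\}}\,du=t .
\]
Hence $\tau^\circ$ is the clock for $B^\circ$, and $Y_t^2=2B^\circ\big((\tau^\circ)^{-1}(t)\big)+t$.

\medskip\noindent\textbf{Step 4: comparison of the clocks.}
Under $\PP_\beta$, the process $B$ of Step 2 has the same law as $B^\circ$. By Step 3 and Lemma \ref{clock}(b), it almost surely has a clock $\tau$, which is a homeomorphism of $[0,\infty)$. Moreover,
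\[
R_t=\big(2B(\tau^{-1}(t))+t\big)^{1/2}
\]
has the law of $|Y|$ under $\WW_\beta$, and
\begin{equation}\label{RS}
\int_0^tR_u^2\,du=\tau^{-1}(t),\qquad\frac{R_t^2-t}2=B(\tau^{-1}(t)).
\end{equation}
Neither $\tau$ nor $R$ involves $\beta$. Since $\bar A=B(\bar S)$, inequality \eqref{key} and Lemma \ref{clock}(a) give $c\le\tau(\bar S)$. Evaluating at $r_T$, we obtain
\[
\theta_T:=\tau(S_T)\ge T .
\]
So $\tau^{-1}(T)\le S_T$. By Lemma \ref{clock}(b), the path $R^T$ is therefore a function of $B$ stopped at $S_T$. That stopped path is a function of $(\bar A_r,\bar S_r)_{r\le r_T}$, and hence of $(X^T,b)$.

\medskip\noindent\textbf{Step 5: the signs.}
Define $Y$ by multiplying the excursions of $R$ away from zero by independent fair signs. Given the modulus of a Brownian motion, the signs of its excursions are independent and fair \cite[Ch.~XII]{RY}. The density $\mathcal L^\circ_T(\beta)$ depends only on the modulus of the path, so the same is true on every $[0,T]$ under every $\WW_\beta$. This proves (i).

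The conditional law of $Y^T$ given $(X,b)$ depends only on $R^T$. Integrating over $b$ and using Step 4 proves (ii). Finally, \eqref{RS} at $t=\theta_T$ gives $S^\circ_{\theta_T}=S_T$ and $A^\circ_{\theta_T}=B(S_T)=A_T$, which is (iii).\qed

\subsection{Proof of Theorem \ref{strict}}

Under $\PP_0$, the variables $M_T$ and $N_T$ are centered and jointly Gaussian with covariance $T$. Hence
\[
\EE_0S_T=\EE_0A_T^2=\frac{T^2}2+x^2\|M_T\|^2+\frac14\Big(\|M_T\|^2\|N_T\|^2-(M_T,N_T)^2\Big).
\]
This exceeds $T^2/2=\EE_0S^\circ_T$ unless $x=0$ and $N_T$ is a multiple of $M_T$. By Lemma \ref{two}, the latter means that $v$ is linear on $[0,T]$, that is, $\xi$ is a multiple of a Brownian motion there.

Outside this case, the event $\{S_T>S^\circ_T\}$ has positive $\PP_0$-probability. It is determined by $(X^T,b)$, so it has positive probability under every $\PP_\beta$. Since $S_T\ge S^\circ_T$, we get
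\[
\EE_\beta S_T>\EE_\beta S^\circ_T=\int_0^T\frac{1-e^{-2\beta t}}{2\beta}\,dt ,
\]
which is the stated inequality.

The Kullback--Leibler divergence of $\PP_0$ from $\PP_1$ on $\FF_T$ is $\EE_0S_T/2$, which exceeds its classical value $T^2/4$. A Markov kernel cannot increase this divergence, so no reverse kernel exists.\qed

\subsection{Proof of Theorem \ref{tail}}

The first inequality follows from $\hat\beta_t=\hat\beta^\circ_{\theta_t}$ and $\theta_t\ge t$.

For the second we use the Cauchy--Schwarz argument of de la Pe\~na \cite{dlP}. Under $\WW_\beta$, the process $D=A^\circ+\beta S^\circ$ is a martingale with bracket $S^\circ$, and $\hat\beta^\circ-\beta=-D/S^\circ$. Let
\[
\nu=\inf\{t\ge T:D_t\ge\varepsilon S^\circ_t\},\qquad\mathcal E_t=\exp(\varepsilon D_t-\varepsilon^2S^\circ_t/2).
\]
On $\{\nu<\infty\}$ we have $\mathcal E_\nu\ge\exp(\varepsilon^2S^\circ_T/2)$. Also $\EE_\beta[\mathcal E_\nu;\nu<\infty]\le1$. Therefore
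\[
\WW_\beta(\nu<\infty)\le\EE_\beta\big[\mathcal E_\nu^{1/2}e^{-\varepsilon^2S^\circ_T/4};\nu<\infty\big]\le\big(\EE_\beta e^{-\varepsilon^2S^\circ_T/2}\big)^{1/2}.
\]
Under $\WW_\gamma$, the variable $Y_T$ is centered normal with variance $(1-e^{-2\gamma T})/(2\gamma)$. A change of measure gives
\[
\EE_\beta e^{-\varepsilon^2S^\circ_T/2}=\EE_\gamma e^{(\gamma-\beta)(Y_T^2-T)/2}=e^{\beta T/2}\Big(\cosh\gamma T+\frac\beta\gamma\sinh\gamma T\Big)^{-1/2}.
\]
The same bound holds with $-D$ in place of $D$, and adding the two proves the inequality. Since $\gamma>|\beta|$, the bound tends to zero as $T\to\infty$, which gives strong consistency.\qed

\subsection{Proof of Theorem \ref{advance}}

The identity $A_T=A^\circ_{\theta_T}$ can be written as
\begin{equation}\label{over}
\theta_T-T=Y^2_{\theta_T}-M_T(N_T+2x).
\end{equation}
We show that the last term is bounded in $L^1(\PP_\beta)$, uniformly in $T$. We use the operators $U$ and $U_\beta$ on $\HH_T$ from Lemma \ref{volterra}, and drop the index $T$. Put
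\[
J=(I+\beta U)^{-1}=I-\beta U_\beta,\qquad k=J^*M .
\]
By \eqref{quot}, $(G,k)=F_{JG}(0)=F_G(i\beta)$. Lemma \ref{krein} therefore bounds $\|k\|$ uniformly in $T$. Again by \eqref{quot},
\[
\|U_\beta\|\le\frac1\beta+\|k\|\Big(\int\frac{d\mu}{\beta^2+\lambda^2}\Big)^{1/2},
\]
so $\|U_\beta\|$ and $\|J\|$ are also bounded uniformly in $T$.

Apply \eqref{shift} to $JM$ and $JN$. It shows that the joint law of $M$ and $N$ under $\PP_\beta$ is that of $JM-\beta x(M,k)$ and $JN-\beta x(N,k)$ under $\PP_0$. From \eqref{rank2} and $M=k+\beta U^*k$ we get
\[
2M-\beta(N,k)M-\beta(M,k)N=2(k-\beta Uk),\qquad(M,k)\big(2-\beta(N,k)\big)=2\|k\|^2 .
\]
Since $JU=U_\beta$, the law of $M(N+2x)$ under $\PP_\beta$ is the $\PP_0$-law of
\[
(JM)(JN)+2x(k-2\beta U_\beta k)-2\beta x^2\|k\|^2 .
\]
The last two terms are bounded in $L^2$. For the first, \eqref{rank2} gives
\[
\tfrac12(JM\otimes JN+JN\otimes JM)=J(U+U^*)J^*=U_\beta J^*+JU_\beta^* .
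\]
The left side has norm at least $\frac12\|JM\|\|JN\|$. Hence $\EE_0|(JM)(JN)|\le4\|U_\beta\|\|J\|$, as required.

Under $\WW_\beta$, the process $e^{\beta t}Y_t$ is a Brownian motion evaluated at $(e^{2\beta t}-1)/(2\beta)$. By the law of the iterated logarithm, $Y_t^2\le\Xi\log(2+t)$ for all $t$, with a finite random variable $\Xi$. So \eqref{over} shows that $\delta=\theta_T-T$ satisfies
\[
0\le\delta\le\Xi\log(2+T)+\Xi\log(1+\delta)+O_{\PP}(1),
\]
and the theorem follows.\qed

\section{Appendix: auxiliary results}

For a finite sum $G=\sum_ja_j\xi_{s_j}$, put $F_G=\sum_ja_je_{s_j}$. By \eqref{cov}, the map $G\mapsto F_G$ extends to an isometry from the complexification of $\HH_\infty$ into $L^2(\mu)$. Part (a) of the next lemma is a classical fact of weighted approximation (compare \cite[Ch.~6]{DM}). We include its proof.

\begin{lem}\label{volterra}
Let $T<\infty$.
\begin{enumerate}
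\item[(a)] For each $L$ there is $C$ such that $|F_G(z)|\le C\|G\|$ for all complex $|z|\le L$ and all finite sums $G$ with $s_j\le T$.
\item[(b)] For $\zeta\in\mathbb C$, the formula $U_\zeta\xi_s=\int_0^se^{-\zeta(s-u)}\xi_u\,du$ defines a compact operator on the complexification of $\HH_T$. The operator $U=U_0$ leaves every $\HH_t$, $t\le T$, invariant, and $(I+\zeta U)^{-1}=I-\zeta U_\zeta$. In particular $U$ is quasinilpotent.
\end{enumerate}
\end{lem}

\begin{proof}
Direct integration gives $\int_0^se^{-\zeta(s-u)}e_u(\lambda)\,du=(e_s(\lambda)-e_s(i\zeta))/(\zeta+i\lambda)$. Thus
\begin{equation}\label{quot}
F_{U_\zeta G}(\lambda)=\frac{F_G(\lambda)-F_G(i\zeta)}{\zeta+i\lambda},
\end{equation}
and these difference quotients lie in the image of $\HH_T$.

(a) By admissibility there is a nonzero $h\in L^2(\mu)$ with $\int Fh\,d\mu=0$ for all $F$ in that image. For nonreal $z$ put $\Phi(z)=\int(\lambda-z)^{-1}h\,d\mu$. Then \eqref{quot} gives
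\[
|F_G(z)\Phi(z)|=\Big|\int\frac{F_G\,h}{\lambda-z}\,d\mu\Big|\le\frac{\|G\|\,\|h\|}{|\operatorname{Im}z|}.
\]
By Stieltjes inversion, $\Phi\not\equiv0$ in at least one of the two half-planes. There $\Phi$ is a linear combination of Herglotz functions, hence a quotient of bounded analytic functions. So $\log|\Phi|$ is area-integrable on bounded subsets of that half-plane.

The map $F(z)\mapsto e^{iTz}F(-z)$ sends $e_s$ to $e_T-e_{T-s}$ and preserves the norm. It therefore transfers the resulting bound to the other half-plane. We obtain $\log|F_G|\le\log\|G\|+\psi$ almost everywhere in $\mathbb C$, where $\psi$ is locally integrable and does not depend on $G$. Since $\log|F_G|$ is subharmonic, averaging over unit discs proves (a).

(b) For $\|G\|\le1$, the entire functions \eqref{quot} are locally uniformly bounded, by (a) and the maximum principle. So they form a normal family. For $L>|\zeta|$, their squared $L^2(\mu)$-norms over $\{|\lambda|>L\}$ are at most
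\[
\frac2{(L-|\zeta|)^2}+C_\zeta\int_{|\lambda|>L}\frac{d\mu}{(|\lambda|-|\zeta|)^2},
\]
which tends to zero as $L\to\infty$. Hence they form a precompact subset of $L^2(\mu)$, and $U_\zeta$ is compact. Formula \eqref{quot} gives $U(I-\zeta U_\zeta)=U_\zeta$, that is, $(I+\zeta U)(I-\zeta U_\zeta)=I$. By the Fredholm alternative, $I+\zeta U$ is invertible. The invariance of $\HH_t$ is clear from the definition.
\end{proof}

\begin{proof}[Proof of Lemma \ref{two}]
The functional $G\mapsto F_G(0)$ is bounded by Lemma \ref{volterra}(a), and $M_T$ is the vector that represents it. Integrating \eqref{cov}, and using that $v$ is even, we find
\[
(U\xi_s,\xi_t)+(\xi_s,U\xi_t)=\tfrac12\big(s\,v(t)+t\,v(s)\big).
\]
Taking $t=T$ shows that $N_T=T^{-1}\big(2(U+U^*)\xi_T-v(T)M_T\big)$ has the required property. Uniqueness is clear. With the notation $(a\otimes a')G=(G,a')a$, the last display becomes
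\begin{equation}\label{rank2}
U+U^*=\tfrac12(M_T\otimes N_T+N_T\otimes M_T)\quad\text{on }\HH_T .
\end{equation}
This is the rank-two identity familiar from the theory of difference kernels \cite{Sa}.

Time reversal, $V_T\xi_s=\xi_T-\xi_{T-s}$, is a unitary involution of $\HH_T$. Testing against $\xi_s$ and using \eqref{cov} gives $V_TM_T=M_T$ and $N_T+V_TN_T=2\xi_T$. Therefore
\[
(M_T,N_T)=\tfrac12(M_T,N_T+V_TN_T)=(M_T,\xi_T)=T .\qedhere
\]
\end{proof}

The next lemma uses maximal chains of invariant subspaces, as in Ringrose \cite{Ri}. Extend $U$ by zero on the closed linear span of the bridges $b_j$.

\begin{lem}\label{chain}
There is an increasing family $(\KK_r)_{0\le r<1}$ of closed $U$-invariant subspaces of the Gaussian space of $(\xi,b)$, with $\KK_0=\{0\}$ and strongly continuous orthogonal projections $\Pi_r$, such that $\KK_{r_T}=\HH_T\oplus\mathcal B_T$. Here $r_T$ is as in Lemma \ref{refine}, and $\mathcal B_T$ is the closed span of a subfamily of the bridges.
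\end{lem}

\begin{proof}
Consider $\HH_\infty$ together with all closed $U$-invariant subspaces that lie in some $\HH_T$, $T<\infty$. By Zorn's lemma there is a maximal chain of such spaces containing every $\HH_T$, $0\le T\le\infty$. By maximality it is complete, that is, closed under intersections and closed unions.

Let $E^-\subsetneq E^+$ be a gap, meaning a pair in the chain with no member in between. By admissibility, $E^+\ne\HH_\infty$. The compression of $U$ to $E^+\ominus E^-$ is compact and quasinilpotent. Such an operator on a space of dimension greater than one has a nontrivial closed invariant subspace. (This is the Aronszajn--Smith theorem; Hilden's proof \cite{Mi} of the quasinilpotent case works over the reals.) By maximality, $E^+\ominus E^-$ is therefore one-dimensional, and the compression is zero.

There are at most countably many gaps $(E_j^-,E_j^+)$. Let $\eta_j$ be a unit vector spanning $E_j^+\ominus E_j^-$, so that $U\eta_j\in E_j^-$. Then $w_j(u)=u\eta_j+b_j(u)$, $0\le u\le1$, is a Brownian motion, and $Uw_j(u)\in E_j^-$. Replace each member $E$ of the chain by
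\[
\hat E=E\oplus\overline{\operatorname{span}}\{b_j(u):E_j^+\subset E,\ 0\le u\le1\},
\]
and insert in the $j$th gap the spaces $\hat E_j^-\oplus\overline{\operatorname{span}}\{w_j(u'):u'\le u\}$, $0\le u\le1$. These spaces run continuously from $\hat E_j^-$ to $\hat E_j^+$. The new chain is complete and has no gaps, and its members other than $\hat\HH_\infty$ are $U$-invariant.

Let $(g_n)_{n\ge1}$ be an orthonormal basis of $\hat\HH_\infty$. Give each member $E$ of the new chain the label $\sum_n2^{-n}\|\Pi_Eg_n\|^2$. The label is strictly increasing along the chain and continuous under monotone limits. So it is a bijection onto $[0,1]$, and the projections depend strongly continuously on it. Let $\KK_r$ be the space with label $r$, and let $r_T$ be the label of $\hat\HH_T$. We have $r_T<1$ by admissibility. Left-continuity and $r_T\to1$ hold because $\HH_T$ is the closure of $\bigcup_{t<T}\HH_t$ for $0<T\le\infty$.
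\end{proof}

\begin{proof}[Proof of Lemma \ref{refine}]
Let $\GG_r=\sigma(\KK_r)$ and fix $T$. For $G\in\KK_{r_T}$, the process $G(r)=\Pi_rG$ is a Gaussian $\PP_0$-martingale with continuous variance. So it has a continuous version, and $\langle G,G'\rangle_r=(\Pi_rG,G')$. For $r\le r_T$ put $\bar M_r=\Pi_rM_T$ and $\bar N_r=\Pi_rN_T$. For $t\le T$, the projections of $M_T$ and $N_T$ on $\HH_t\oplus\mathcal B_t$ are $M_t$ and $N_t$. Hence these definitions are consistent in $T$, and (a) holds.

Identity \eqref{rank2} remains true on $\KK_{r_T}$, since both sides vanish on $\mathcal B_T$. We claim that
\begin{equation}\label{drift}
\langle G,\bar A\rangle_{r_T}=UG+x(G,M_T),\qquad G\in\KK_{r_T}.
\end{equation}
This is a form of the triangular representation of a Volterra operator \cite{GK}, and we prove it directly. Take a partition $0=u_0<\dots<u_n=r_T$ and put $\Delta_i=\Pi_{u_i}-\Pi_{u_{i-1}}$. By invariance, $U\Delta_i=\Pi_{u_i}U\Delta_i$ and $\Pi_{u_{i-1}}U^*\Delta_i=0$. So \eqref{rank2} gives
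\begin{align*}
UG&=\sum_i\Pi_{u_{i-1}}(U+U^*)\Delta_iG+\sum_i\Delta_iU\Delta_iG\\
&=\frac12\sum_i\Big(\bar M_{u_{i-1}}(\Delta_iG,N_T)+\bar N_{u_{i-1}}(\Delta_iG,M_T)\Big)+\sum_i\Delta_iU\Delta_iG .
\end{align*}
The last sum has norm at most $\max_i\|\Delta_iU\|\,\|G\|$. This tends to zero with the mesh, because $U$ is compact and $\Pi_r$ is strongly continuous. The first term tends to $\frac12\int_0^{r_T}\big(\bar M\,d\langle G,\bar N\rangle+\bar N\,d\langle G,\bar M\rangle\big)$. Together with the product rule in \eqref{dA}, this proves \eqref{drift}.

Next, $d\bar S\le\frac12\big((\bar N+2x)^2\,d\langle\bar M\rangle+\bar M^2\,d\langle\bar N\rangle\big)$. On $[0,r_T]$ the processes $\bar M,\bar N$ are Gaussian with bounded variances, and their brackets are continuous and deterministic. By Jensen's inequality, Novikov's condition holds on each interval of a sufficiently fine partition. Thus $\exp(-\beta\bar A-\beta^2\bar S/2)$ is a martingale on $[0,r_T]$, and it defines a probability $\mathbf Q\sim\PP_0$ on $\GG_{r_T}$.

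By Girsanov's theorem, the processes $G(r)+\beta\langle G,\bar A\rangle_r$ are continuous $\mathbf Q$-local martingales with the same deterministic brackets as before. So they are jointly Gaussian, and \eqref{drift} gives
\begin{equation}\label{shift}
\text{the $\mathbf Q$-law of }\big(G+\beta UG+\beta x(G,M_T)\big)_{G\in\KK_{r_T}}\text{ is the $\PP_0$-law of }(G)_{G\in\KK_{r_T}}.
\end{equation}
For $G=X_s-x$, the variable on the left is $X_s-x+\beta\int_0^sX_u\,du$. For $G\in\mathcal B_T$ it is $G$ itself. Hence under $\mathbf Q$ the process $X$ solves \eqref{model} on $[0,T]$, and the bridges in $\mathcal B_T$ keep their law and are independent of $X^T$. So $\mathbf Q=\PP_\beta$ on $\GG_{r_T}$. Both $\PP_\beta$ and $\PP_0$ are product measures with the same factor for the bridges, so the density depends on $X^T$ only. This proves (b).
\end{proof}

The last lemma is the easy half of the Szeg\H{o}--Krein theorem. It does not assume admissibility.

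\begin{lem}\label{krein}
Suppose that \eqref{K} holds. For each $\beta>0$ there is $C$ such that $|F_G(i\beta)|\le C\|G\|$ for all finite sums $G$, with no restriction on the times $s_j\ge0$. Moreover, $\xi$ is admissible.
\end{lem}

\begin{proof}
The function $F_G$ is bounded and analytic in the upper half-plane. Let $p(\lambda)=\beta/(\pi(\lambda^2+\beta^2))$. Subharmonicity and Jensen's inequality give
\[
\log|F_G(i\beta)|^2\le\int p\log(|F_G|^2f)\,d\lambda-\int p\log f\,d\lambda\le\log\frac{\|G\|^2}{\pi\beta}-\int p\log f\,d\lambda .
\]
This is the first claim.

Suppose that $\HH_T=\HH_\infty$ for some finite $T$, and let $t>T$. Applying the time reversal $V_t$, we see that the increments of $\xi$ over $[t-T,t]$ span $\HH_t=\HH_\infty$. For finite sums $G$ of these increments, stationarity and the first claim give $|F_G(i\beta)|\le Ce^{-\beta(t-T)}\|G\|$. By density and the first claim, this bound also holds for $G=\xi_1$. Letting $t\to\infty$ yields $e_1(i\beta)=0$, which is false.
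\end{proof}

\end{document}
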